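# How Much Error Can Self-Play Tolerate? Search Raises the Worst-Case Tolerance and Memory Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-play curriculum trains a prover on problems near those it has just solved, and the prover may forget everything else. On a theorem graph of conductance $\Phi$, Chen and Li (2026) showed that a random walk keeps the knowledge growing at training errors below $\Phi^2/2$. Jiang (2026) showed that on subdivided trees one step of memory raises the tolerance to order $\Phi$. We determine the best tolerance that can be guaranteed on all graphs of conductance $\Phi$. For curricula without replay that see and propose within distance $k$, it is
$$\Theta(\min\{k\Phi^2,\Phi\}),$$
with absolute constants and regardless of memory. A memoryless walk that reflects off problems of low pass rate attains this order on every graph. No curriculum improves on it, even if it reads the names of problems, changes with time, stores the full history of each sample, and is retrained on a shared log that gains a fixed number of histories per round. Above the threshold, on random lifts of the subdivided tree, a prover that meets the error bound in every round brings the knowledge back below a constant infinitely often. For bounded $k$, the condition of Chen and Li is therefore optimal up to a constant factor among all these curricula.

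**Keywords:** self-play, curriculum learning, forgetting, conductance, random lifts

## 1 Introduction

Self-play systems such as STP (Dong and Ma, 2025), R-Zero (Huang et al., 2026) and Absolute Zero (Zhao et al., 2025) produce their own training data. A proposer writes new problems, the prover's pass rates decide which of them form the next training set, and the cycle repeats. Every round of training leaves some error, and nothing protects the problems that have left the training set. The loop grows only if the curriculum finds new problems faster than these errors remove old ones.

Chen and Li (2026) formalised the loop on a graph whose edges join similar problems. They proved exponential growth for a random-walk curriculum at training error $\epsilon<\Phi^2/2$. Jiang (2026) studied the optimality of this condition on $T_3^{(L)}$, the $3$-regular tree with each edge replaced by a path of length $L$, where $\Phi$ has order $1/L$. There, every anonymous, memoryless and time-homogeneous curriculum of radius $k$ can be stalled at error $O(k^5\Phi^2)$. The non-backtracking curriculum $\mathsf{NB}$, which remembers one parent per sample, tolerates order $\Phi$.

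The designer of a curriculum does not choose the theorem graph. It thus matters whether memory removes the square in general, perhaps with a longer history or a learned proposer, or only on these trees.

> *What training error can a local curriculum tolerate on every theorem graph of a given conductance, and how does the answer depend on its memory?*

We show that the answer is $\Theta(\min\{k\Phi^2,\Phi\})$ and that memory does not affect it (Theorem 1). Table 1 compares the bounds.

**Table 1: Tolerances without replay.** The classes and the two tolerances are defined in Section 2.

| Curriculum | Memory | Graphs | Tolerance | Source |
|---|---|---|---|---|
| Random walk | none | all | $\epsilon^*_{\rm div}\ge\Phi^2/2$ | Chen and Li |
| Every rule in $\mathcal P_0(k)$ | none | $T_3^{(L)}$ | $\epsilon^*_{\rm bdd}=O(k^5\Phi^2)$ | Jiang |
| $\mathsf{NB}$ | one parent | $T_3^{(L)}$ | $\epsilon^*_{\rm div}=\Theta(\Phi)$ | Jiang |
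| Reflected walk | none | all | $\epsilon^*_{\rm div}\ge\min\{k\Phi^2,\Phi\}/40$ | Theorem 2 |
| Every rule in $\mathcal P_\infty(k,n)$ | unlimited | random lifts | $\epsilon^*_{\rm div}=O(\min\{k\Phi^2,\Phi\})$ | Theorem 3 |
| Every rule in $\mathcal A_j(k)$ | $j$ steps | lifts of large girth | $\epsilon^*_{\rm bdd}=O(\min\{k\Phi^2,\Phi\})$ | Theorem 4 |

We make three contributions. First, we prove an upper bound that keeps only locality among the four conditions defining Jiang's class $\mathcal P_0(k)$, and that has the right dependence on $k$. It covers a proposer retrained on all earlier batches, provided its proposals remain local. Second, we give one memoryless rule that matches this bound on every graph with $k$ oracle steps per proposal. At $k=\lceil1/\Phi\rceil$ it improves the guarantee of Chen and Li from order $\Phi^2$ to order $\Phi$. Third, we construct a single graph on which every anonymous curriculum with $j$ steps of memory is stalled permanently at the same order of error.

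### 1.1 Related work

**Growth theory of self-play.** The graph model and the $\ell^2$ method for proving growth are due to Chen and Li (2026). From Jiang (2026) we take the two tolerances, the subdivided tree, the three-valued pass-rate profiles and the reading of the filter as conditioning on survival. The idea of blinding a curriculum with constant pass rates is also Jiang's, and Lemma B.2 adapts that paper's stall of $\mathsf{NB}$. Jiang's proof-library curriculum reaches order $\Phi$ on bounded-degree graphs, but it replays all stored proofs and its cost per round grows with the library.

**Memory in random walks.** Adding memory to a Markov chain can turn diffusive motion into directed motion (Diaconis et al., 2000; Chen, Lovász and Pak, 1999; Apers et al., 2017). The general constructions in this literature are tailored to a known graph, and its limits are stated in terms of conductance or diameter. Our limit comes from what a walker can learn about an unknown graph.

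**Exploration lower bounds.** Our instances are random lifts (Amit and Linial, 2002). Lemma D.1 follows Goldreich and Ron (2002) and the glued-trees argument of Childs et al. (2003): until an algorithm finds a cycle, it explores a randomly embedded tree. Those arguments bound a limited number of queries. A self-play loop runs forever, is conditioned on survival, and reads pass rates chosen by a prover that knows the graph. Most of our proof deals with these three features.

**Partly absorbing boundaries.** The estimate behind Theorem 2 is a discrete relative of Cheeger inequalities for Robin eigenvalues (see Della Pietra et al., 2021).

## 2 Model and preliminaries

A theorem graph $G=(V,E)$ is infinite and connected, with maximum degree $d<\infty$ and a start vertex $o$. Each problem has a distinct name in $[0,1]$. We write $B(x,\rho)$ and $B(A,\rho)$ for the radius-$\rho$ neighbourhoods of a vertex and a set. The conductance is
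$$\Phi(G)=\inf_A\frac{|\partial_EA|}{\operatorname{vol}(A)},$$
where $A$ is finite and nonempty, $\partial_EA$ is its edge boundary and $\operatorname{vol}(A)=\sum_{x\in A}\deg x$.

Fix $p\in(0,1)$. In round $t$ the prover is trained on a distribution $D_t$, with $D_0=\delta_o$. It has pass rates $s_t:V\to[0,1]$ and knowledge $K_t=\{s_t\ge p\}$.

**Definition 1 (Admissible prover).** A prover chooses $s_t$ knowing the graph, the curriculum and the earlier rounds. It is admissible at level $\epsilon$ if in every round (i) $|s_t(x)-s_t(y)|\le p/2$ on every edge, and (ii) $D_t(K_t)\ge1-\epsilon$.

The prover *plays* a set $K$ if $s_t$ is $p$ on $K$, $p/2$ on $B(K,1)\setminus K$ and $0$ elsewhere. Then (i) holds and $K_t=K$.

The *view* $\mathcal V_t(x)$ is the subgraph induced by $B(x,k)$, rooted at $x$, with its names and its pass rates under $s_t$. The *history* of a sample at time $t$ is
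$$(\omega,\mathcal V_0(x_0),\dots,\mathcal V_{t-1}(x_{t-1}),x_t),$$
where $\omega$ is a private random seed, $x_0=o$, and $x_t$ is its current problem.

**Definition 2 (Local curricula with unlimited memory).** A curriculum in $\mathcal P_\infty(k,n)$ maintains a law $\Pi_t$ on histories and a shared log. The training distribution $D_t$ is the law of $x_t$ under $\Pi_t$. After $s_t$ is chosen, round $t$ has three steps.

1. Draw $n$ independent histories from $\Pi_t$ and append them, with their current views, to the log.
2. A sample proposes $y\in B(x_t,k)$. The law of $y$ is any measurable function of $t$, its history, its current view and the log.
3. The proposal is kept if $s_t(y)\ge p/2$. Given the log, $\Pi_{t+1}$ is the law of the extended history conditioned on this event.

The round is *defined* if the probability $Z_t$ of keeping a proposal is positive.

Draw a sample from $\Pi_t$ and run it forward without conditioning, and call it *alive* until one of its proposals is rejected. Given the graph, the profiles and the log, $\Pi_{t+i}$ is its law conditioned on being alive at time $t+i$. That event has probability $Z_t\cdots Z_{t+i-1}$.

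**Definition 3 (Anonymous curricula).** The class $\mathcal A_j(k)\subseteq\mathcal P_\infty(k,0)$ consists of the rules that depend only on $t$ and the last $j+1$ views, and that commute with renaming the problems.

Jiang's class $\mathcal P_0(k)$ is the time-homogeneous part of $\mathcal A_0(k)$, and $\mathsf{NB}\in\mathcal A_1(1)$.

**Definition 4 (Forgetting tolerances).** The divergence tolerance $\epsilon^*_{\rm div}(\mathcal C;G)$ is the supremum of the levels at which every admissible prover gives $|K_t|\to\infty$ almost surely. The stall threshold $\epsilon^*_{\rm bdd}(\mathcal C;G)$ is the infimum of the levels at which some admissible prover gives $\sup_t|K_t|<\infty$ almost surely.

For $n=0$ the dynamics is deterministic and these are Jiang's definitions. All provers constructed below keep every round defined.

**Instances.** Let $T=T_3^{(L)}$ with $L\ge2$, rooted at a branch vertex, that is, a vertex of degree $3$. For even $M$, an *$M$-lift* replaces each vertex of $T$ by a *fibre* of $M$ vertices. It has a perfect matching between every two adjacent fibres, and a perfect matching inside each fibre over a vertex of degree $2$. The result is a simple $3$-regular graph. The start $o$ lies over the root.

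The *base* $\bar x$ is the vertex of $T$ under $x$, and the *level* $|x|$ is the distance of $\bar x$ from the root. Views show neither. In a *random $M$-lift*, all matchings and names are independent and uniform. It is almost surely connected, with $1/(6L)\le\Phi\le1/(6L-3)$ (Lemma B.1).

## 3 Main results

### 3.1 The worst-case tolerance

**Theorem 1 (Minimax tolerance).** *Let $k\ge1$, $n\ge0$ and $0<\phi\le1/12$. With infima over theorem graphs of conductance at least $\phi$,*
$$\frac{\min\{k\phi^2,\phi\}}{40}\ \le\ \sup_{\mathcal C\in\mathcal P_0(k)}\inf_G\epsilon^*_{\rm div}(\mathcal C;G)\ \le\ \sup_{\mathcal C\in\mathcal P_\infty(k,n)}\inf_G\epsilon^*_{\rm div}(\mathcal C;G)\ \le\ 2^{31}\min\{k\phi^2,\phi\}.$$

The constants are not optimised. The two outer inequalities follow from the next two theorems.

### 3.2 A memoryless rule for every graph

A lazy step stays put with probability $1/2$ and otherwise moves to a uniform neighbour. Let $A_t=\{s_t\ge p/2\}$. The *reflected walk* takes one lazy step. If this step lands outside $A_t$, it proposes that vertex, which the filter rejects. Otherwise it takes $k-1$ more lazy steps, cancels each one that would leave $A_t$, and proposes the endpoint. This rule lies in $\mathcal P_0(k)$ and uses at most $k$ neighbour queries and $k$ pass-rate queries per proposal.

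**Theorem 2 (Growth of the reflected walk).** *Let $G$ have conductance $\Phi>0$, and put $\beta=\min\{k\Phi^2,\Phi\}$. Against every prover admissible at level $\epsilon$, the reflected walk satisfies*
$$|K_t|\ \ge\ \frac{(1-\epsilon)^2}{d}\Big[(1-\epsilon)^2\Big(1+\frac\beta{16}\Big)\Big]^t\qquad(t\ge0).$$
*For $\epsilon\le\beta/40$ the bracket is at least $1+3\beta/320$.*

### 3.3 The limit of memory

Put $\epsilon_{k,L}=\min\{2^{23}k/L^2,\ 1/L\}$.

**Theorem 3 (Collapse under unlimited memory).** *Let $k\ge1$, $n\ge0$, $L\ge2$ and $\epsilon\in[\epsilon_{k,L},1)$. There are $M$ and $N\le(n+2)^{c(k,L,\epsilon)}$ with the following property. For every $\mathcal C\in\mathcal P_\infty(k,n)$ and almost every random $M$-lift, some prover admissible at level $\epsilon$ almost surely has $|K_t|\le N$ for infinitely many $t$.*

The curriculum may depend on $L$, $M$ and $\epsilon$, and one graph defeats any given countable family in $\mathcal P_\infty(k,n)$. The threshold does not depend on the batch size $n$. A larger batch changes the level $N$ only polynomially.

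**Theorem 4 (Permanent stall under bounded memory).** *For all $k\ge1$, $j\ge0$ and $L\ge2$ there is a $3$-regular theorem graph $G$ with $\Phi(G)\ge1/(6L)$ such that $\epsilon^*_{\rm bdd}(\mathcal C;G)\le\epsilon_{k,L}$ for every $\mathcal C\in\mathcal A_j(k)$.*

In particular, the tolerance of $\mathsf{NB}$ falls from order $1/L$ on the tree to $O(1/L^2)$ on one of its lifts.

### 3.4 Growth rates and temporary growth

**Proposition 5.**

*(a) For all $k\ge1$, $n\ge0$, $L\ge2$ and $\epsilon\in(0,1)$ there is $M$ such that, for every $\mathcal C\in\mathcal P_\infty(k,n)$ and almost every random $M$-lift, some prover admissible at level $\epsilon$ almost surely has $\limsup_t\frac1t\ln|K_t|\le\epsilon_{k,L}$.*

*(b) Some $\mathcal C\in\mathcal P_\infty(1,0)$ has $\epsilon^*_{\rm bdd}(\mathcal C;G)\ge\Phi/(1+\Phi)$ on every theorem graph.*

By (a), the growth exponent of the reflected walk also has the optimal worst-case order. By (b), "infinitely many $t$" in Theorem 3 cannot be replaced by "all $t$": unlimited memory can force ever larger temporary peaks.

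## 4 Technical overview

### 4.1 Reflection

The reflected walk smooths the training distribution for $k$ steps and is exposed to rejection in only one. Cheeger's argument charges the expansion of the graph either to edges inside $A_t$ or to edges leaving it. The first case gives a contraction of order $\Phi^2$ in each of the $k$ steps. The second gives a contraction of order $\Phi$ once, because boundary edges need no Cauchy–Schwarz inequality. These are the two terms of the minimum.

### 4.2 Hiding the direction

On a long path of $T$, the parent determines the way forward. A lift adds a sideways edge that looks like the other two. After taking it, a non-backtracking walker is equally likely to move up or down. Its base diffuses, and $k$ steps per round cross one path in about $L^2/k$ rounds (Lemma B.3).

### 4.3 Chasing a curriculum that learns

A curriculum with unlimited memory can map any finite region, so the prover cannot hold it in a fixed one. Our prover moves two boundaries outward.

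The *front* is a level beyond which nothing has been inspected. The graph beyond it is independent of the entire past, including all information leaked through pass rates and all luck amplified by the filter. Thus the prover can concede complete knowledge of the old region. In an epoch of order $mL^2/k$ rounds, very little mass advances $2(m+1)$ paths into the new region. To prove this, we simulate the epoch, shared log included, by one algorithm with $2^{O(m)}$ queries (Lemmas D.1 and D.2). The front then moves by $3m$ paths.

The *rear* consists of the roots of $O(1/\epsilon)$ subtrees that contain the samples. The prover splits them into the subtrees rooted $4m$ paths deeper, and forgets the lightest $\epsilon/2$ fraction in each round. When $\epsilon\ge2^{23}k/L^2$, only $O(1/\epsilon)$ remain after one epoch (Lemma C.1). Almost all the mass lies far from the cuts, so almost all the training error is spent on samples that cannot escape. This is why the exponential size of a view does not enter the threshold.

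The rear is faster than the front, so eventually a bounded set near the rear carries a fixed amount of mass. The prover protects a neighbourhood of this set and removes mass elsewhere until a bounded set carries all but $\epsilon$ of it (Lemma C.2). It plays that set and starts again.

## 5 Conclusion

Without replay, the worst-case tolerance of a local curriculum is set by its radius and the conductance. Memory helps when the local structure reveals a direction, as on subdivided trees, but it improves the general guarantee by at most a constant factor. A longer search guided by pass rates improves that guarantee linearly, up to order $\Phi$.

We leave three questions open. Does the barrier persist if the filter is replaced by batch weights that favour low pass rates? Does it hold against Jiang's conservative provers, which cannot freely raise pass rates away from the training support? How large can the knowledge be forced to become between the collapses of Theorem 3?

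## Appendix A. The reflected walk: proof of Theorem 2

Let $\pi=\deg$, and take norms and inner products in $\ell^2(\pi)$. Let $P$ be the lazy walk, and let $P_A$ be the lazy walk on $A$ with steps out of $A$ cancelled. Both are reversible for $\pi$ and stay put with probability at least $1/2$. Hence both are self-adjoint with spectrum in $[0,1]$.

**Lemma A.1.** *For every nonempty $A\subseteq V$, $\ \|P_A^{k-1}\mathbf 1_AP\|^2\le(1+\beta/16)^{-1}$.*

*Proof.* We bound the adjoint. Let $f\in\ell^2(A,\pi)$ and $u=P_A^{k-1}f$, extended by zero. We may assume $\|u\|=1$. Summing over edges, put
$$a=\tfrac12\sum_{\{x,y\}\subseteq A}(u(x)-u(y))^2,\qquad b=\tfrac12\sum_{x\in A,\ y\notin A}u(x)^2 .$$
Then $a=\langle u,(I-P_A)u\rangle$ and $\|Pu\|^2\le\langle u,Pu\rangle=1-a-b$.

For $\lambda\in[0,1]$ we have $\lambda^{2(k-1)}(1+2(k-1)(1-\lambda))\le1$. The spectral theorem gives $\|f\|^2\ge1+2(k-1)a$, so
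$$\frac{\|Pu\|^2}{\|f\|^2}\le\frac{1-a-b}{1+2(k-1)a}\le\frac1{1+ka+b}.$$

Apply the definition of $\Phi$ to the finite sets $\{u^2>z\}$ and integrate over $z>0$. Using Cauchy–Schwarz on the edges inside $A$ only, we get
$$\Phi\le\sum_{\{x,y\}\in E}|u(x)^2-u(y)^2|\le2\sqrt a+2b.$$
Thus $a\ge\Phi^2/16$ or $b\ge\Phi/4$. In both cases $ka+b\ge\beta/16$. ∎

**Proof of Theorem 2.** By Definition 1(i), the first step from $K_t$ lands in $A_t$, so $Z_t\ge1-\epsilon$. By reversibility, $g_t=D_t/\pi$ satisfies
$$g_{t+1}=Z_t^{-1}P_{A_t}^{k-1}\mathbf 1_{A_t}Pg_t.$$
Since $\|g_0\|\le1$, Lemma A.1 gives $\|g_t\|^2\le[(1-\epsilon)^2(1+\beta/16)]^{-t}$. Cauchy–Schwarz gives $(1-\epsilon)^2\le D_t(K_t)^2\le d|K_t|\|g_t\|^2$, which proves the bound. Finally, $\beta\le1$ implies $(1-\beta/20)(1+\beta/16)\ge1+3\beta/320$. ∎

## Appendix B. Lifts of the subdivided tree

**Lemma B.1 (Geometry).**

*(a) Every component of an $M$-lift has conductance at least $1/(6L)$. A random lift is almost surely connected and has conductance at most $1/(6L-3)$.*

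*(b) A ball of radius $\rho$ in $T$ has at most $12L\,2^{\rho/L}$ vertices.*

*Proof.* (a) The edges between different fibres form $M$ disjoint copies of $T$. A finite connected subset of $T$ with $b$ branch vertices has $b+2$ boundary edges. It meets the interiors of at most $2b+1$ subdivided edges, so it has at most $b+(2b+1)(L-1)\le2L(b+2)$ vertices. Summing over copies and components gives $|\partial_EA|\ge|A|/(2L)=\operatorname{vol}(A)/(6L)$.

For the upper bound, take all fibres over such a subset with exactly $b+(2b+1)(L-1)$ vertices, and let $b\to\infty$. For connectedness, each of the infinitely many matchings inside fibres independently joins two given copies with probability $1/(M-1)$.

(b) A ball about a branch vertex has at most $1+3L(2^{\lceil\rho/L\rceil}-1)\le6L\,2^{\rho/L}$ vertices, and every vertex is within distance $L$ of a branch vertex. ∎

**Lemma B.2 (Volume bound).** *Let $\epsilon\ge1/L$. On every $M$-lift and for every $\mathcal C\in\mathcal P_\infty(k,n)$, some admissible prover keeps $|K_t|$ below a constant depending only on $k,L,M,\epsilon$.*

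*Proof.* Balls of radius $\rho$ have at most $v(\rho)=12LM2^{\rho/L}$ vertices. Since $1-\epsilon<2^{-1/L}$, there is $h$ with $(1-\epsilon)^hv(h+k)\le1/2$. Put $c_*=4v(h+k)/\epsilon$.

Suppose the support of $D_t$ has at most $c_*$ points, and take them as centres. In round $t+i$, $0\le i<h$, the support is covered by balls of radius $k+i$ about $c_i$ centres. Assign each support point to one centre covering it. Delete the $\lfloor\epsilon c_i\rfloor$ centres of least assigned mass, add one support point as a centre, and play the union of the balls of radius $k+i$.

The error is at most $\epsilon$. All proposals from the added point are kept, so the round is defined. The next support is covered by the balls of radius $k+i+1$, and $c_{i+1}\le(1-\epsilon)c_i+2\le c_*$. After $h$ rounds the support has at most $((1-\epsilon)^hc_*+2/\epsilon)\,v(h+k)\le c_*$ points, and the procedure repeats. Throughout, $|K_t|\le c_*v(h+k)$. ∎

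Give each vertex of $T$ three *ports*: one for each incident edge and, at vertices of degree $2$, a sideways port. A step through the sideways port arrives at the same vertex through the same port. The *base walk* leaves each vertex through a uniform choice of the two ports other than its arrival port. It is the projection of non-backtracking walk on any lift.

**Lemma B.3 (The base walk is slow).** *Let $m\ge1$ and $\ell\le2^{-19}mL^2$. From any vertex and arrival port, the base walk $(Y_i)$ satisfies*
$$\Pr\big(\operatorname{dist}_T(Y_0,Y_\ell)\ge(m+1)L\big)\le2^{-7m}.$$

*Proof.* First start at a branch vertex $v$, and let $\sigma$ be the time needed to reach a different one. Put
$$z_i=\operatorname{dist}_T(v,Y_i),\qquad \xi_i=z_i-z_{i-1},\quad \xi_0=0,\qquad W_i=z_i+\xi_i.$$
If $0<z_i<L$, then $W_{i+1}-W_i=2\xi_{i+1}-\xi_i$. This is a fair $\pm1$ when $\xi_i\ne0$ and a fair $\pm2$ when $\xi_i=0$. If $z_i=0$, then $W_{i+1}=2$. Hence $W_i^2-4i$, stopped at $\sigma$, is a supermartingale. Since $W_\sigma=L+1$, we get $\Pr(\sigma\le s)\le4s/L^2$ for every arrival port.

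A walk that moves distance $(m+1)L$ visits at least $m+1$ branch vertices, so it completes $m$ such passages. At least $m/2$ of the first $m$ take time at most $2\ell/m\le2^{-18}L^2$. By the strong Markov property and a union bound over subsets of passages, this has probability at most $2^m(2^{-16})^{m/2}=2^{-7m}$. ∎

## Appendix C. Two ways of forgetting

**Parameters.** Given $k,n,L,\epsilon$ and an integer $m\ge10$, put
$$r=\lceil4/\epsilon\rceil,\qquad\tau=\lfloor2^{-19}mL^2/k\rfloor,\qquad\delta=2^{-5m},\qquad w=2(m+1)L.$$
We require
$$\tau\ge1,\qquad mL\ge2L+k+1,\qquad2^m\ge16r/\epsilon,\qquad2^m\ge300\cdot2^k(n+1)\tau^2.\tag{1}$$
All large $m$ satisfy (1), and for fixed $k,L,\epsilon$ the least one is $O(\log(n+2))$.

In this appendix $G$ is $3$-regular, so $|B(x,\rho)|\le3\cdot2^\rho$, and $\mathcal C\in\mathcal P_\infty(k,n)$. The prover breaks ties by a fixed rule.

### C.1 Eliminating cells

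An *epoch* starting at time $t$ is specified by a set $F\subseteq V$ and disjoint *cells* $V_1,\dots,V_q$, where $q\le r2^{4m}$. A vertex $x$ is *deep* in $V_a$ if $B(x,k\tau+1)\subseteq V_a$. We require the deep vertices to have $D_t$-mass at least $1-\delta$, and we number the cells by decreasing deep mass.

Put $q_0=q$ and $q_{i+1}=\lceil(1-\epsilon/2)q_i\rceil$. In round $t+i$, $0\le i<\tau$, the prover plays
$$F\cap(V_1\cup\dots\cup V_{q_{i+1}}).$$

Given the graph and the log, let $f_i$ be the probability that a sample drawn from $\Pi_t$ starts deep and, at one of the times $t,\dots,t+i$, is alive at a vertex $x$ with $B(x,k)\not\subseteq F$. The sequence $f_i$ is nondecreasing, and the prover knows $f_i$ before it plays round $t+i$.

**Lemma C.1 (Elimination).**

*(a) If $f_i\le\delta$, then round $t+i$ is admissible and defined, and a sample drawn from $\Pi_t$ is alive at time $t+i$ with probability at least $\delta$.*

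*(b) If $\epsilon\ge2^{23}k/L^2$, then $q_\tau\le r$.*

*Proof.* (a) Let $\mu_i$ be the deep mass of the first $q_i$ cells. The ordering and (1) give
$$\mu_{i+1}\ge(1-\epsilon/2)\mu_i,\qquad \mu_i\ge\frac1{2q}\ge\frac{8\delta}\epsilon.$$

Consider a sample that starts deep in $V_a$ and is not counted in $f_i$. Through round $t+i$, its proposals lie in $F$, and they and their neighbours lie in $V_a$. So it is alive at time $t+i$ exactly when $a\le q_i$. If $a\le q_{i+1}$, its problem is known in round $t+i$ and its proposal is kept.

The probability of being alive is therefore at least $\mu_i-\delta\ge\frac78\mu_i\ge\delta$. The probability of being alive at an unknown problem is at most $\mu_i-\mu_{i+1}+2\delta\le\frac34\epsilon\mu_i$. The training error is the ratio of these, which is at most $\frac67\epsilon$. The round is defined because $\mu_{i+1}-\delta>0$.

(b) Here $\epsilon\tau\ge16m-1\ge8m$, so
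$$q_\tau\le(1-\epsilon/2)^\tau q+2/\epsilon\le(2/e)^{4m}r+r/2\le r.\qquad∎$$

### C.2 From a small amount of mass to a collapse

Put $b=3\cdot2^{k+1}$, $\kappa=\epsilon^2/(4b)$ and $\theta=\lceil\kappa^{-1}\ln(1/\delta)\rceil$.

**Lemma C.2 (Collapse).** *Let $Y\subseteq\operatorname{supp}D_t$ have $D_t(Y)>\delta$. Within $\theta$ admissible and defined rounds, the prover can play a set of size at most*
$$3\cdot2^{k\theta+k+1}|Y|+2b/\epsilon.$$
*These rounds depend on the graph only within distance $k(\theta+4)$ of $\operatorname{supp}D_t$.*

*Proof.* Let $U=B(Y,k\theta)$ and $U^+=B(U,k+1)$. In a round with training distribution $D$, put
$$c(x)=D(B(x,k+1)),\qquad H=\{x:c(x)>\epsilon/2\}.$$
Since $\sum_xc(x)\le b$, we have $|H|\le2b/\epsilon$. If $D(U^+\cup H)\ge1-\epsilon$, play $U^+\cup H$ and stop. This set has the stated size.

Otherwise the support points outside $U^+\cup H$ have mass greater than $\epsilon$. Those with $D(x)<\epsilon c(x)/(2b)$ have total mass at most $\epsilon/2$. The remaining ones satisfy $\sum c(x)\ge\sum D(x)>\epsilon/2$, and each has $c(x)\le\epsilon/2$. Choose a subset $X$ of them with
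$$\epsilon/2<\sum_{x\in X}c(x)\le\epsilon.$$
Then $D(X)\ge\kappa$. Play $V\setminus B(X,k+1)$. The error is at most $\epsilon$. The pass rate vanishes on $B(X,k)$, so every proposal from $X$ is rejected and the acceptance probability is at most $1-\kappa$.

Both kinds of played set contain $U$. Thus samples starting in $Y$ survive each of the first $\theta$ rounds of the procedure, and these rounds are defined. If all $\theta$ rounds were of the second kind, we would have $\delta<D_t(Y)\le(1-\kappa)^\theta\le\delta$. So the procedure stops in time.

All supports lie within distance $k\theta$ of $\operatorname{supp}D_t$. The views and the finite sets describing the profiles extend at most $k+2$ further, which gives the last claim. ∎

## Appendix D. Unlimited memory: proofs of Theorems 1 and 3

**Roadmap.** Lemma D.1 bounds how far a query algorithm can enter an uninspected region. Lemma D.2 transfers the bound to one epoch of self-play. Section D.3 combines epochs into the chase of Section 4.3.

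Throughout, $m$ is the least integer $m\ge10$ satisfying (1), and $G$ is a random $M$-lift with $M=2^{14m}$. Given a level $J$, vertices of level at most $J$ are *old* and the others are *fresh*. The *old part* consists of the old vertices with their names and bases, and the edges between them. All other names and matchings form the *fresh part*, which is independent of the old part.

### D.1 Exploring the fresh part

An *explorer* is a randomised procedure that is given the old part and any data independent of the fresh part. It makes at most $Q=2^{6m}$ queries. A query at a vertex returns the set of names of its three neighbours. It may be made only at a vertex joined to an old vertex by a path of at most $k\tau$ previously returned edges. The explorer *succeeds* if some returned vertex has level at least $J+w$.

**Lemma D.1 (Exploration).** *Every explorer succeeds with probability at most $1/100$.*

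*Proof.* *Exposure.* Reveal the matchings and names on demand. The partner at an unexposed port is uniform among the other vertices of the target fibre whose corresponding port is unexposed. A *collision* occurs if this partner is a fresh vertex discovered earlier. There are at most $3Q$ exposures and $3Q$ discovered fresh vertices. A collision therefore occurs with probability at most
$$\frac{9Q^2}{M-6Q-1}\le18\cdot2^{-2m}.$$

*An ideal process.* Modify the exposure rule in two ways.

First, every exposure into a fresh fibre creates a new vertex with an independent uniform name, which we call a child of the queried vertex. A created vertex is *marked* if it has level $J+w/2$ and no marked ancestor. Marked vertices and their descendants are *blind*.

Second, an exposure at a blind vertex creates a new child with an independent uniform name even if its port leads into an old fibre.

Bases are assigned by following ports in $T$. We stop the explorer if it is about to violate either restriction on its queries.

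Call a blind vertex *stray* if its base is at distance at least $w/2=(m+1)L$ from the base of its marked ancestor. A blind vertex in an old fibre is stray. Every created vertex of level at least $J+w$ is also stray, because levels change by at most one from parent to child. The real and ideal processes can be coupled to agree until a collision or a stray vertex occurs. It remains to bound the probability of a stray vertex in the ideal process.

*Blind vertices follow the base walk.* The first query at a blind vertex returns its parent and two independent new names. Which of the two free ports receives the smaller name is a fair coin, independent of the set of names. No answer in the ideal process depends on these coins.

Condition on the explorer's data and randomness, on all answers, and on the bases and ports of the non-blind vertices together with the bases and arrival ports of the marked ones. The coins remain independent and fair. The bases along the path from a marked vertex to any fixed descendant thus form a base walk.

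This path has length at most $k\tau$, since the marked vertex separates its descendants from the old part in the explored graph. Lemma B.3 and a union bound show that a stray vertex occurs with probability at most $3Q2^{-7m}=3\cdot2^{-m}$. The two failure probabilities sum to less than $1/100$. ∎

### D.2 One epoch of self-play

The run is *$J$-fresh* at time $t$ if $D_t$ is supported on old vertices and the fresh part has its original law conditionally on the old part and the past. The past includes $J$, $t$, $\Pi_t$, the log and the prover's decisions. The run is $0$-fresh at time $0$.

The *cone* with apex $v\in T$ is the union of the fibres over $v$ and its descendants. Suppose the run is $J$-fresh. Consider an epoch with
$$F=\{x:|x|\le J+w\}$$
whose cells are cones, chosen from the past, with apexes of level at most $J$. Deepness in a cone depends only on the base. So the order of elimination is determined by the past and the old part.

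The epoch *aborts* at the first $i<\tau$ with $f_i>\delta$. It then ends before round $t+i$ is played. Otherwise it is *complete*. All rounds played are admissible and defined by Lemma C.1(a). At least one is played, because $w\ge k$ gives $f_0=0$.

**Lemma D.2 (Fresh epoch).** *Given the past and the old part, the epoch aborts with probability at most $1/10$. In either case the run is $(J+3mL)$-fresh when the epoch ends.*

*Proof.* Living samples have level at most $J+w+1$, so their views end by level $J+w+1+k\le J+3mL$. The log, the numbers $f_i$ and the new law of histories depend only on the graph up to that level and on independent sampling randomness. This proves the second claim.

*An experiment.* Given the graph, perform the following for $i=0,\dots,\tau-1$. Running a sample means drawing it from $\Pi_t$, moving it according to the curriculum and the log built so far, and inspecting the radius-$k$ ball at each position where it is alive.

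1. Run $1/\delta$ independent test samples to time $t+i$.
2. If $f_i>\delta$, stop.
3. Run further independent samples until $n$ of them are alive at time $t+i$, and append these to the log.

Step 3 is rejection sampling from $\Pi_{t+i}$. The log therefore has its true law, and step 2 stops the experiment exactly when the epoch aborts. By Lemma C.1(a), the expected number of samples run is at most $S=\tau(n+1)/\delta$.

Let $\mathcal W$ be the event that some inspected ball contains a vertex of level at least $J+w$. If $f_i>\delta$, each test at stage $i$ causes $\mathcal W$ with probability greater than $\delta$. Since $(1-\delta)^{1/\delta}\le1/2$,
$$\Pr(\text{abort})\le2\Pr(\mathcal W).$$

*An explorer.* The explorer knows the past. It performs the same experiment without step 2, and halts after running $100S$ samples. It obtains each ball by breadth-first queries. A sample has at most $\tau$ positions, so by (1) the number of queries is at most
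$$100S\cdot\tau\cdot3\cdot2^k\le Q.$$
Samples start at old vertices, so each query is joined to an old vertex by at most $k\tau$ returned edges.

The explorer computes pass rates as if $F=V$. For an old vertex it uses the base. A fresh vertex $y$ has a returned path from the old part. The last old vertex on that path lies in the same cell as $y$ and all neighbours of $y$, or else none of them lies in a cell. The explorer assigns $p$ to $y$ if that cell is played, and $0$ otherwise. These values are the true pass rates at all levels below $J+w$.

The explorer thus agrees with the experiment until the experiment ends, the sample budget runs out, or the explorer succeeds. By Markov's inequality and Lemma D.1, $\Pr(\mathcal W)\le1/100+1/100$. Hence $\Pr(\text{abort})\le1/25$. ∎

### D.3 The chase

**Proof of Theorem 3.** If $\epsilon\ge1/L$, take $M=2$ instead and apply Lemma B.2. Otherwise $\epsilon\ge2^{23}k/L^2$, and the prover alternates chases and collapses.

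*A chase.* The prover maintains a level $J$ for which the run is $J$-fresh, and a set $R$ of at most $r$ branch vertices of $T$ at a common level $I$. The support of $D_t$ lies within distance $1$ of the cones with apexes in $R$. A chase begins with $R$ consisting of the root and $I=0$.

Before each epoch put
$$Y=\{x\in\operatorname{supp}D_t:\ |x|\le I+4mL+k\tau\}.$$
By Lemma B.1(b),
$$|Y|\le N_1:=12rLM\,2^{4m+k\tau/L}.$$
If $D_t(Y)>\delta$, the chase ends.

Otherwise take as cells the cones whose apexes are the descendants of $R$ at level $I+4mL$. There are at most $r2^{4m}$ of them. Every support point outside $Y$ is deep in one of these cells. Such points exist and are old, so $J>I+4mL$. The hypotheses of Section D.2 hold, and the prover runs that epoch.

Afterwards it increases $J$ by $3mL$. If the epoch was complete, it replaces $R$ by the apexes of the remaining cells and increases $I$ by $4mL$. There are at most $r$ of these by Lemma C.1(b). If the epoch aborted, it keeps $R$ and $I$. Kept proposals lie within distance $1$ of the played set, so the invariants persist in both cases.

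*Every chase ends.* The gap $J-I$ is nonnegative throughout. It falls by $mL$ in a complete epoch and rises by $3mL$ in an aborted one. By Lemma D.2, its conditional expected change is at most $-\frac35mL$. By optional stopping, a chase that starts with gap $g$ has at most $5g/(3mL)$ epochs in expectation. So it ends almost surely.

*A collapse.* When the chase ends, apply Lemma C.2 to $Y$. Within $\theta$ rounds the prover plays a set of size at most
$$N:=3\cdot2^{k\theta+k+1}N_1+2b/\epsilon.$$
The run is then $(J+k(\theta+4))$-fresh, and a new chase begins.

Thus $|K_t|\le N$ infinitely often, almost surely over the graph and the log together. Fubini's theorem gives the statement for almost every graph. For fixed $k,L,\epsilon$, each of $\tau$, $\theta$ and $\log M$ is $O(m)$. Hence $N=2^{O(m)}\le(n+2)^{c(k,L,\epsilon)}$. ∎

**Proof of Theorem 1.** The first inequality is Theorem 2. The second holds because a curriculum may ignore its history and the log.

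For the third, let $L=\lfloor1/(6\phi)\rfloor$, so that $L\ge2$ and $L\ge1/(12\phi)$. By Lemma B.1(a), a random lift is almost surely a theorem graph of conductance at least $\phi$. For every $\mathcal C\in\mathcal P_\infty(k,n)$, Theorem 3 gives such a graph with
$$\epsilon^*_{\rm div}(\mathcal C;G)\le\epsilon_{k,L}\le\min\{144\cdot2^{23}k\phi^2,\ 12\phi\}\le2^{31}\min\{k\phi^2,\phi\}.\qquad∎$$

## Appendix E. Bounded memory: proof of Theorem 4

**The graph.** Let $\rho=k(j+1)$. Colour the ports of $T$ with three colours, so that each vertex has all three and the two ports of an edge agree.

The group $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$ is residually finite. Hence there is a finite group generated by involutions $\gamma_1,\gamma_2,\gamma_3$ in which no nonempty reduced word of length at most $2\rho+1$ is trivial. Use this group as the fibre. For a port of colour $c$ from $u$ to $u'$, join $(u,g)$ to $(u',g\gamma_c)$.

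A cycle spells a trivial reduced word, so all balls of radius $\rho$ induce trees. Let $G$ be the component of $o$, with any names. It has conductance at least $1/(6L)$ by Lemma B.1(a).

By Lemma B.2, it suffices to construct a stall when $2^{23}k/L^2\le\epsilon<1$. Choose $m$ satisfying (1) with $n=0$, and also $mL\ge L+\rho+k$ and $2^{2m}\ge96rL$.

**Motion at constant pass rates.** Fix a sample at $x$ with any history, and suppose that it sees only the pass rate $p$ from now on. Its last $j+1$ views always lie within distance $\rho$ of its current position. So its trajectory lifts to a run of the same rule on the $3$-regular tree covering $G$.

The law of the lifted run is invariant under all automorphisms that fix the initial radius-$\rho$ ball pointwise. Consider its position after $i\le\tau$ rounds. If this lies outside the ball, condition on its distance and on the last vertex of the ball on the geodesic to it. By invariance, the rest of the geodesic is a non-backtracking walk of length at most $k\tau$. By Lemma B.3, the base has moved at least $\rho+(m+1)L$ with probability at most $2^{-7m}$.

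**The cells.** At the start of an epoch let $S$ be the set of bases of $\operatorname{supp}D_t$. Let $S^+$ be its radius-$2mL$ neighbourhood in $T$, and let $F$ be the union of the fibres over $S^+$. Then $|S^+|\le12L2^{2m}|S|$.

We cut $T$ by the shifting technique (Baker, 1994). Put $h=k\tau+1$ and $\Lambda=2h/\delta$. For a residue $s$ modulo $\Lambda$, delete the edges between levels $l$ and $l+1$ for all $l\equiv s$. Each resulting piece has at most $\Gamma=12L2^{\Lambda/L}$ vertices. A given ball of radius $h$ is cut for at most $2h$ residues. So for some $s$, the support points whose radius-$h$ balls are cut have mass at most $\delta$.

Distribute the pieces meeting $S^+$ among $2^{4m}$ groups, always adding to the group with the fewest vertices of $S^+$. Each group receives at most $2^{-4m}|S^+|+\Gamma$ such vertices. The cells are the unions of the fibres over these groups, and the deep mass is at least $1-\delta$.

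**The stall.** A deep sample sees only the pass rate $p$ until its cell is eliminated or its view leaves $F$. The latter requires its base to move more than $2mL-k\ge\rho+(m+1)L$. Hence $f_i\le\tau2^{-7m}\le\delta$ for all $i<\tau$.

By Lemma C.1, the whole epoch is admissible and defined, and at most $r$ cells remain. The next set of bases $S'$ lies within distance $1$ of their part of $S^+$. Therefore
$$|S'|\le4r\big(12L2^{-2m}|S|+\Gamma\big)\le\tfrac12|S|+4r\Gamma.$$
By induction $|S|\le8r\Gamma$ at the start of every epoch. Since $K_t\subseteq F$ and the fibres have a fixed finite size, the knowledge is bounded. ∎

## Appendix F. Proof of Proposition 5

(a) Take $m$ and $M$ as in Appendix D. Lemmas C.1(a), D.1 and D.2 hold for every $\epsilon\in(0,1)$. Run successive epochs of Section D.2 with the single cell $V$, increasing $J$ by $3mL$ each time.

During the $u$-th epoch, $|K_t|\le12LM2^{3mu}$. By Lemma D.2 and the strong law for bounded martingale differences, almost surely the first $u$ epochs contain at least $(0.9-o(1))u\tau$ rounds. Since $\tau\ge2^{-20}mL^2/k$,
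$$\limsup_t\frac{\ln|K_t|}t\le\frac{3m\ln2}{0.9\,\tau}\le\frac{2^{22}k}{L^2}.$$

Alternatively, use the prover of Lemma B.2 without deleting centres or restarting. It plays a union of at most $t+2$ balls of radius $k+t$, so its exponent is at most $(\ln2)/L$. The better of the two provers gives the claim.

(b) The curriculum works in phases $\rho=1,2,\dots$. In phase $\rho$, all samples first make the same tour of $B(o,\rho)$, trying all walks of length $\rho$ in the order of the names, and return to $o$. Each sample then picks a uniform target in this ball. It walks there along a geodesic, waits until $\rho$ rounds have passed, and returns in $\rho$ more rounds.

Every proposal is within distance $1$, so $Z_t\ge1-\epsilon$ in all rounds. At the turning point every problem therefore has mass at most $(1-\epsilon)^{-\rho}/|B(o,\rho)|$. Also,
$$\operatorname{vol}B(o,i+1)\ge\operatorname{vol}B(o,i)+|\partial_EB(o,i)|\ge(1+\Phi)\operatorname{vol}B(o,i).$$
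Hence at the turning point
$$|K_t|\ge(1-\epsilon)^{\rho+1}(1+\Phi)^\rho/d,$$
which is unbounded in $\rho$ when $\epsilon<\Phi/(1+\Phi)$. ∎
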